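\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\den}{\mathrm{den}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\title{On Replacing the Longest Task by a Typical One in Multitask Scheduling: Order-Optimal Randomized Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online minimization of total response time on $N$ identical machines. Each job is a sequence of tasks, some of them non-preemptive, and is revealed on arrival. When job workloads lie in $[1,\alpha]$ and the longest non-preemptive task has length $\beta$, the known competitive ratio is $O(\log\alpha+\beta)$. We ask whether it is really the longest task that matters. For deterministic algorithms on a fixed number of machines it is. For randomized algorithms against an oblivious adversary it is not. We give an $O(\log\alpha+\beta_*)$-competitive algorithm, where $\beta_*$ is the mean of the least distribution that dominates the size-biased task length of every job. This parameter never exceeds $\beta$, and it can equal $1$ when $\beta=\sqrt{\alpha}$. As a function of $\alpha$ and $\beta_*$, the ratio is order-optimal for every $N\ge2$. On one machine, if $\alpha$ and a bound $\gamma\in[1,\alpha]$ on $\beta_*$ are known, the optimal ratio is $\Theta\big(\gamma+\log\alpha/\log(2+\gamma^{-1}\log\alpha)\big)$. Finally, if only the mean size-biased task length of each job is bounded by $\gamma$, our algorithm is $O(\log\alpha+\gamma\log\log\alpha)$-competitive. This is also order-optimal when $N\ge\max\{2,\log\log\alpha\}$ and $1\le\gamma\le2^{\sqrt{\log\alpha}}$.
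\end{abstract}

\section{Introduction}

A scheduler keeps response times low by letting short jobs overtake long ones. If jobs can be interrupted at any moment, the \emph{Shortest Remaining Processing Time} (SRPT) rule does this optimally on one machine. On several machines it is $O(\log\alpha)$-competitive, where $\alpha$ is the ratio of the largest to the smallest workload, and no online algorithm achieves a better order \cite{LR07}.

Many jobs can be interrupted only at certain points. Li \cite{Li24} models such a job as a collection of tasks, each either preemptive or non-preemptive, and studies $\mathsf{NP}$-$\mathsf{SRPT}$, which follows SRPT whenever the running tasks allow it. He obtains the competitive ratio $\ln\alpha+\beta+1$, where $\beta$ is the length of the longest non-preemptive task in units of the smallest workload. He also shows that this order cannot be improved in terms of $\alpha$ and $\beta$ when the number of machines is fixed.

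This guarantee does not distinguish a job made entirely of long non-preemptive tasks from a job with a single one. Queueing theory does distinguish them. In the non-preemptive priority $\mathsf{M}/\mathsf{G}/1$ queue, lower-priority work enters the mean delay only through the mean residual service time, a size-biased \emph{average} \cite{Cobham54}. The reason is that Poisson arrivals cannot be aimed at the long tasks. An adversary can aim its arrivals, but only if it knows when the long tasks run. This leads to the following question.

\begin{center}
\textit{Can a scheduler use its own randomness so that, even under adversarial arrivals,\\ it pays for a typical non-preemptive task instead of the longest one?}
\end{center}

\subsection{Contributions}

We answer this question for jobs whose tasks run one after another, at unit speed and against an oblivious adversary. Workloads lie in $[1,\alpha]$, and the algorithm knows the lower bound $1$. Pick a uniformly random point in the work of job $j$. Let $X_j$ be the length of the non-preemptive task containing that point, or $0$ if the point is preemptive. Define
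\begin{equation}\label{eq:params}
\beta_q=\max_j\big(\E[X_j^q]\big)^{1/q},\qquad
\varphi(\lambda)=\max_j\Prb(X_j>\lambda),\qquad
\beta_*=\int_0^\infty\varphi(\lambda)\,\mathrm{d}\lambda .
\end{equation}
Then $\beta_1\le\beta_*\le\beta$, and $\beta_*=\beta_1$ if one $X_j$ stochastically dominates the others. Markov's inequality gives $\beta_*\le\frac{q}{q-1}\beta_q$ for $q>1$.

\begin{itemize}
\item In Section~\ref{sec:alg} we introduce the \emph{Random Shift} algorithm and prove that it is $O(\log\alpha+\beta_*)$-competitive. Up to a constant factor, $\beta$ can therefore be replaced by $\beta_q$ for any fixed $q>1$. The algorithm never migrates a job and needs to know neither $\alpha$ nor $\beta_*$. Its ratio is order-optimal in $(\alpha,\beta_*)$ for every $N\ge2$. For fixed $N$, randomization brings an exponential gain: on instances with $\beta_*\le1$, every deterministic algorithm has ratio at least $\sqrt\alpha/(N+1)$.

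\item In Section~\ref{sec:single} we determine the optimal randomized ratio on one machine, when $\alpha$ and a bound $\gamma\in[1,\alpha]$ on $\beta_*$ are known. For constant $\gamma$ it is $\Theta(\log\alpha/\log\log\alpha)$. The ratio thus grows with $\alpha$ even on one machine, where the preemptive problem has ratio $1$.

\item In Section~\ref{sec:mean} we treat the boundary case $q=1$, which is the exact analogue of the mean residual service time. The same algorithm is $O(\log\alpha+\beta_1\log\log\alpha)$-competitive. On instances with $\beta_1\le\gamma$, where $1\le\gamma\le2^{\sqrt{\log\alpha}}$, every randomized algorithm has ratio $\Omega(\gamma\min\{N,\log\log\alpha\})$. The extra factor is therefore necessary when there are enough machines.
\end{itemize}

\subsection{Analytical challenges and our approach}

Without extra speed, lost capacity may never be recovered, because the adversary can keep the system fully loaded for as long as it likes. This has two consequences. A long task that is caught just after its start creates a lasting backlog of short jobs, so the expected blocking has to be small \emph{at every time}. Moreover, we cannot hide long tasks by idling for a random time before each job, since these idle times add up.

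We instead lay out the work of each size class on a line, and shift the whole line by a single random amount. Each class then lags behind a deterministic preemptive schedule, but the lag does not grow. The remaining difficulty is to combine the classes. They displace one another, and adding up their blocking would give $\beta_*\log\alpha$. We merge them from the largest to the smallest and shift again after each merge. A merge then multiplies the rate at which long tasks start by a factor close to $1$, and the product of these factors over all but the smallest classes is at most $2$.

\subsection{Related Work}

\paragraph{Multitask and non-preemptive scheduling} The closest work is \cite{Li24} and its earlier version \cite{Li20}. To our knowledge, their $O(\log\alpha+\beta)$ is the best previous bound for this model, and no competitive analysis in terms of an average task length has been given. For single-task non-preemptive jobs on one machine, the optimal deterministic ratio is linear in $\alpha$ \cite{Bunde04}. In terms of the number $n$ of jobs, Epstein and van Stee \cite{ES03} proved a randomized lower bound of $\Omega(\sqrt n)$ on one machine. Geng, Sun, Yang and Zhang \cite{GSYZ25} showed that the optimal randomized ratio is $\Theta(\sqrt{n/N})$ when $n$ is known. For single-task jobs $\beta_1=\beta_*=\beta$, so our question does not arise there. Our bounds do not depend on $n$. Lindermayr et al.\ \cite{LSSS26} also study jobs that consist of a sequence of operations, but their concern is that the operations are revealed gradually.

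\paragraph{Techniques that we build on} Our preemptive reference schedule is the immediate-dispatch schedule of Avrahami and Azar \cite{AA07}, with dummy jobs added. Random delays are a classical tool \cite{LMR94}, and Geng et al.\ \cite{GSYZ25} use them for response time by delaying each large job independently. Ordering indivisible pieces of work according to a fluid schedule is familiar from fair queueing \cite{PG93,GVC97}, and from the randomized conversion of preemptive schedules for completion time \cite{CMNS01}. Our lower bounds end with a long stream of unit jobs, as in \cite{MPT94,LR07}. The rounds in Proposition~\ref{prop:loglog} are adapted from \cite{LR07}.

\subsection{Paper organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} contains the algorithm, its analysis and the matching lower bound for $N\ge2$. Sections~\ref{sec:single} and~\ref{sec:mean} treat one machine and the parameter $\beta_1$, and Section~\ref{sec:con} concludes.

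\section{Model and preliminaries}\label{sec:model}

\paragraph{Jobs and schedules} There are $N$ identical unit-speed machines and finitely many jobs. Job $j$ has a release time $r_j\ge0$ and a workload $p_j\in[1,\alpha]$, where $\alpha\ge4$. It consists of finitely many tasks, which must be processed in a given order and one at a time. A non-preemptive task, once started, keeps its machine until it ends. A job and its tasks become known at its release time. Its response time is its completion time minus $r_j$, and $F^{\mathcal A}$ denotes the total response time under algorithm $\mathcal A$.

From now on, \emph{task} means non-preemptive task, $\ell_e$ is the length of task $e$, and everything else is called preemptive work. Thus $\E[X_j]=\sum_{e\in j}\ell_e^2/p_j$. A \emph{unit job} consists of one unit of preemptive work. Logarithms are to base $2$ unless another base is shown, and the constants in asymptotic notation are absolute.

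\begin{definition}[Competitive ratio]
A randomized online algorithm $\mathcal A$ is $c$-competitive on a family of instances if, on each instance of the family, $\E[F^{\mathcal A}]$ is at most $c$ times the cost of an optimal offline schedule. We write $\CR_N(\alpha,\gamma)$ for the infimum of the achievable $c$ on instances with workloads in $[1,\alpha]$ and $\beta_*\le\gamma$. The algorithm may depend on $N$, $\alpha$ and $\gamma$.
\end{definition}

In our lower bounds the offline schedule respects all constraints. Our upper bounds hold against a stronger benchmark, the optimal schedule in which all work is preemptive and jobs may migrate. Let $F^*$ be its cost and $n^*(t)$ its number of alive jobs at time $t$. Then $F^*=\int n^*(t)\,\mathrm dt\ge\sum_jp_j$.

We use one result without proof.

\begin{fact}[Leonardi and Raz \cite{LR07}]\label{fact:LR}
On $N\ge2$ machines, every randomized online algorithm for the total response time of preemptive jobs with workloads in $[1,\alpha]$ has competitive ratio $\Omega(\log\alpha)$.
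\end{fact}

\paragraph{Tapes} We describe the schedule of one machine by the following object.

\begin{definition}[Tape and shift]
A \emph{tape} $T$ is a partition of $\mathbb R$ into finitely many intervals, closed on the left and open on the right. Each interval holds a whole task, holds preemptive work, or is blank, and the negative half-line is blank. A point is a \emph{cut} if it is not in the interior of a task. We write $\lceil x\rceil_T$ for the first cut at or after $x$, and $h_T(x)=\lceil x\rceil_T-x$. The \emph{shift} $\mathsf S_LT$ is $T$ moved to the right by a fresh independent random amount, uniform on $[0,L]$.
\end{definition}

A \emph{pattern} is a partition of $[0,\infty)$ into finitely many intervals labeled $A$ or $B$, the unbounded one being labeled $B$. Let $u(x)$ and $v(x)$ be the lengths of the parts of $[0,x)$ labeled $A$ and $B$. For $x<0$ put $u(x)=0$ and $v(x)=x$. Both functions are nondecreasing and $1$-Lipschitz, and $u(x)+v(x)=x$.

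\begin{definition}[Merge]
Fix a pattern and tapes $A,B$, where $A$ is blank beyond $u(\infty)$. Their \emph{merge} $M$ is written from position $0$ onward, going through the intervals of the pattern in order. For an $A$-interval that ends at $x$, append the part of $A[0,\lceil u(x)\rceil_A)$ that has not yet been copied. For a $B$-interval, do the same with $B[0,\lceil v(x)\rceil_B)$.
\end{definition}

In words, the merge follows the pattern but finishes each task that it starts. It has two properties that we use repeatedly.

\begin{itemize}
\item[(M1)] Splitting an interval of the pattern at $x$ does not change $M$. So $M$ has a prefix, of length at least $x$, made of exactly $A[0,\lceil u(x)\rceil_A)$ and $B[0,\lceil v(x)\rceil_B)$. Consequently $M[0,x)$ contains
\[
A\big[0,\,u(x)-h_B(v(x))\big)\quad\text{and}\quad B\big[0,\,v(x)-h_A(u(x))\big).
\]
\item[(M2)] Let $\theta(s)=\sup\{x:v(x)\le s\}$, so that $v(\theta(s))=s$. A task that starts at $s$ on $B$ is copied in the interval containing $\theta(s)$. It therefore starts on $M$ at
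\[
\Psi(s)=s+\lceil u(\theta(s))\rceil_A\ \ge\ \theta(s).
\]
The map $\Psi$ does not depend on $B$, and $\Psi(s)-s$ is nondecreasing. The symmetric statement holds for the tasks of $A$.
\end{itemize}

\section{Random Shift Algorithm and Competitive Ratio Analysis}\label{sec:alg}

The algorithm $\RS_b$ has a real parameter $b\ge2$. We use $b=2$ except in Section~\ref{sec:single}. A job is in \emph{class} $k$ if its workload lies in $[b^k,b^{k+1})$. The classes are $0,\dots,K-1$, where $K=\lfloor\log_b\alpha\rfloor+1$.

\paragraph{Dispatching} An arriving class-$k$ job is sent permanently to a machine that has so far received the least class-$k$ workload, with ties broken deterministically. The remaining steps are carried out on each machine separately.

\paragraph{The guide} Each machine simulates a fully preemptive schedule, called its \emph{guide}. The guide serves the lowest class present, first come first served within a class. Whenever it runs out of work, it creates a blank \emph{dummy} job of length $3b^k$ in every class $k$ that has received a real job since its last dummy (or since time $0$). It does so before admitting any job released at the same instant.

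Each dummy can be charged to a distinct real job of its class. Hence the total busy time of all guides is at most $4\sum_jp_j$. The guides do not depend on any random choice.

\paragraph{The executed tape} Let $C_k$ be the tape that lists the real and dummy class-$k$ jobs back to back from position $0$, in the order in which the guide serves them. Let $a_k(t)$ be the service that the guide gives to class $k$ by time $t$, and put $\tau_k(t)=t-\sum_{l<k}a_l(t)$.

To obtain the \emph{level-$k$ pattern}, delete from the time axis the periods in which the guide serves classes below $k$. Label the class-$k$ periods $A$, and label all other periods $B$, including idle ones. The functions $u_k,v_k$ of this pattern satisfy
\[
u_k(\tau_k(t))=a_k(t),\qquad v_k(\tau_k(t))=\tau_{k+1}(t).
\]
Let $A_k$ and $T_k$ be blank for $k\ge K$. For $k=K-1,\dots,0$ define
\begin{equation}\label{eq:rec}
A_k=\mathsf S_{b^k}C_k,\qquad
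M_k=\text{the merge of $A_k$ and $T_{k+1}$ along the level-$k$ pattern},\qquad
T_k=\mathsf S_{b^k}M_k .
\end{equation}
A nonempty class ends with a dummy, so $A_k$ is blank beyond $u_k(\infty)$, as the merge requires. At time $t$ the machine executes position $t$ of $T_0$, and it idles if that position is blank.

\begin{lemma}
$\RS_b$ is a feasible online algorithm and does not need to know $\alpha$.
\end{lemma}
\begin{proof}
Shifts and merges keep tasks whole and preserve the order of the work within a job. Call a piece of tape \emph{available at $t$} if it is determined by the random shifts and the jobs released before $t$, and contains work of these jobs only. The piece $C_k[0,\lceil a_k(t)\rceil_{C_k})$ is available at $t$. If $T[0,\lceil x\rceil_T)$ is available and $T'$ is a shift of $T$, then so is $T'[0,\lceil x\rceil_{T'})$. The level-$k$ pattern is known up to $\tau_k(t)$. By (M1) and downward induction, $T_k[0,\lceil\tau_k(t)\rceil_{T_k})$ is available at $t$ for all $k$. Since $\tau_0(t)=t$, the algorithm is online and feasible. If no job of class $k$ or higher has arrived, this piece of $T_k$ is blank. The recursion can thus be started at the highest class seen so far.
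\end{proof}

\subsection{A general upper bound on the running task}

A \emph{weight} $w$ assigns to each task a nonnegative number that depends on its length and its class. For a random tape $T$ define
\begin{align*}
\cov_w(T)&=\sup_x\ \E[\text{weight of the task covering $x$}],\\
\den_w(T)&=\sup_I\ \frac1{|I|}\,\E[\text{total weight of the tasks that start in $I$}].
\end{align*}
Here $I$ ranges over bounded intervals of positive length, and the first weight is $0$ if no task covers $x$. Both quantities are subadditive in $w$. If $w$ vanishes on tasks longer than $\lambda$, then
\begin{equation}\label{eq:covden}
\cov_w(T)\le\lambda\,\den_w(T).
\end{equation}
We write $\ell$ for the weight given by the length, and put $H(T)=\cov_\ell(T)$. Then $\E[h_T(x)]\le H(T)$ for every $x$. The goal of this subsection is to bound $H(T_k)$.

\begin{lemma}\label{lem:class}
If $\sum_{e\in j}w_e\le\mu p_j$ for every job $j$, then $\den_w(A_k)\le2b\mu$. Moreover, $H(A_k)\le2b\beta_1$.
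\end{lemma}
\begin{proof}
The interval $(y-b^k,y]$ meets at most two jobs of $C_k$, and their tasks have total weight at most $2\mu b^{k+1}$. After the shift, the expected weight of task starts has a density. Its value at $y$ is $b^{-k}$ times the weight of the tasks that start in this interval, which proves the first claim. Likewise, the expected length of the task covering $y$ is at most $b^{-k}\sum\ell_e^2$, where the sum is over the tasks of these two jobs. This is at most $2b\beta_1$.
\end{proof}

The next lemma is the key step. It shows that, after a shift, the density of a merge is close to the \emph{maximum} of the two densities.

\begin{lemma}\label{lem:merge}
Let $A$ and $B$ be independent random tapes, let $M$ be their merge along a deterministic pattern, and let $T=\mathsf S_LM$. Put
\[
D(w)=\Big(1+\frac{H(A)+H(B)}{L}\Big)\max\{\den_w(A),\den_w(B)\}.
\]
\begin{enumerate}
\item[(a)] $\den_w(T)\le D(w)$.
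\item[(b)] If $w$ vanishes on tasks longer than $L$, then $\cov_{w/\ell}(T)\le2D(w)$.
\item[(c)] If $w$ vanishes on the tasks of $A$, then $\cov_w(T)\le\cov_w(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $x$. Consider a task that starts at $s$ on $B$ and starts in $[x,x+L]$ on $M$. By (M2), $\theta(s)\le x+L$, so $s\le v(x+L)$. If $\theta(s)\ge x$, then $s\ge v(x)$. Otherwise $x\le\Psi(s)\le s+\lceil u(x)\rceil_A$. In both cases
\[
s\in\big[\,v(x)-h_A(u(x)),\ v(x+L)\,\big].
\]
This interval is independent of $B$. The expected weight of all such tasks is therefore at most
\[
\den_w(B)\,\big(v(x+L)-v(x)+H(A)\big).
\]
Add the symmetric bound for the tasks of $A$. The increments of $u$ and $v$ sum to $L$, so
\begin{equation}\label{eq:window}
\E\big[\text{total weight of the tasks that start in $[x,x+L]$ on $M$}\big]\le L\,D(w).
\end{equation}

After the shift, the density of the expected weight of task starts at $y$ is at most $1/L$ times the left side of \eqref{eq:window} with $x=y-L$. This proves (a).

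A task $e$ with $\ell_e\le L$ can cover $y$ on $T$ only if it starts in $[y-2L,y]$ on $M$. Given $M$, it covers $y$ with probability at most $\ell_e/L$. Two applications of \eqref{eq:window} prove (b).

For (c), let $\xi=\sup\{s:\Psi(s)\le x\}$, which is independent of $B$. Suppose that a task $e$ starts at $s_e$ on $B$ and covers $x$ on $M$, so that $\Psi(s_e)\le x<\Psi(s_e)+\ell_e$. Since $\Psi(s)-s$ is nondecreasing,
\[
s_e\le\xi\le s_e+x-\Psi(s_e)<s_e+\ell_e .
\]
Thus $e$ covers $\xi$ on $B$, and $\cov_w(M)\le\cov_w(B)$. An independent shift does not increase $\cov_w$.
\end{proof}

In \eqref{eq:rec} the tapes $A_k$ and $T_{k+1}$ use disjoint sets of shifts, and the pattern is deterministic. Lemma~\ref{lem:merge} therefore applies at each level $k$, with $L=b^k$. Let $D_k(w)$ be the corresponding value of $D(w)$. It involves $H(T_{k+1})$, so densities and the values $H(T_k)$ have to be bounded together. The following induction does this.

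\begin{lemma}\label{lem:boot}
Let $\Gamma\ge2b\beta_1$. Call a level $k$ \emph{regular} if $b^k\ge8\Gamma$ and
\[
D_m(w)\le2\max_l\den_w(A_l)\qquad\text{for all $m\ge k$ and all weights $w$}.
\]
If $H(T_k)\le\Gamma$ at every regular level, then $H(T_k)\le9b\Gamma$ at every level.
\end{lemma}
\begin{proof}
Let $k_0$ be the least nonnegative integer with $b^{k_0}\ge8\Gamma$. We show by downward induction that every $k\ge k_0$ is regular. This is trivial for $k\ge K$. If all levels above $k$ are regular, then $H(A_m)+H(T_{m+1})\le2\Gamma$ for $m\ge k$, by Lemma~\ref{lem:class} and the hypothesis. Iterating Lemma~\ref{lem:merge}(a) gives, for $m\ge k$,
\[
D_m(w)\le\prod_{i\ge m}\Big(1+\frac{2\Gamma}{b^i}\Big)\max_l\den_w(A_l)\le e^{1/2}\max_l\den_w(A_l).
\]
So $k$ is regular, and $H(T_k)\le\Gamma$ for all $k\ge k_0$.

Now let $k<k_0$. By Lemma~\ref{lem:merge}(c), applied at levels $k_0-1,\dots,k$, the tasks of classes $k_0$ and higher contribute at most $H(T_{k_0})\le\Gamma$ to $H(T_k)$. Every other task is shorter than $b^{k_0}<8b\Gamma$.
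\end{proof}

\begin{proposition}\label{prop:H}
$H(T_k)\le288\,b^2\beta_*$ for every $k$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:boot} with $\Gamma=32b\beta_*$. For $i\in\mathbb Z$ let $w^{(i)}_e=\one(2^i<\ell_e\le2^{i+1})$. Job $j$ has at most $p_j\varphi(2^i)/2^i$ tasks longer than $2^i$. At a regular level $k$, Lemmas~\ref{lem:class} and~\ref{lem:merge}(a) thus give $\den_{w^{(i)}}(T_k)\le4b\,\varphi(2^i)/2^i$. By \eqref{eq:covden} and the monotonicity of $\varphi$,
\[
H(T_k)\le\sum_i(2^{i+1})^2\,\den_{w^{(i)}}(T_k)\le16b\sum_i2^i\varphi(2^i)\le32b\beta_*=\Gamma. \qedhere
\]
\end{proof}

\subsection{Performance Analysis of $\RS_b$}

Fix a machine. We first compare its guide with the benchmark, by the volume argument of \cite{AA07}. We then compare the machine with its guide.

\begin{lemma}\label{lem:guide}
At time $t$, the number of alive real jobs in the guide is at most
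\[
\frac{2b\,n^*(t)}N+\big(7+4b\cdot\one(N>1)\big)K .
\]
\end{lemma}
\begin{proof}
Let $W_{\le k}(t)$ be the remaining work of the guide in classes $0,\dots,k$, including dummies. Let $W^*_{\le k}(t)$ be the remaining work of the benchmark in these classes. Let $s\le t$ be the last time with $W_{\le k}(s-)=0$. During $(s,t)$ the guide serves these classes continuously. Within $[s,t]$ it can create dummies only at time $s$, and those in classes up to $k$ have total length at most $6b^k$.

Let $U$ be the workload of these classes released in $[s,t]$ in the whole system. The class-$l$ workload received by a machine always differs from the average by at most $b^{l+1}$. So our machine receives at most $U/N+4b^{k+1}\one(N>1)$ of $U$. Since $W^*_{\le k}(t)\ge U-N(t-s)$,
\[
W_{\le k}(t)\le W^*_{\le k}(t)/N+\big(6+4b\cdot\one(N>1)\big)b^k .
\]
At most one class-$k$ job is partly served, so the guide holds at most $1+W_{\le k}(t)/b^k$ real jobs of class $k$. Sum over $k$. A class-$l$ job that is alive in the benchmark contributes at most $\sum_{k\ge l}b^{l+1-k}\le2b$ to $\sum_kW^*_{\le k}(t)/b^k$.
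\end{proof}

\begin{lemma}\label{lem:lag}
At time $t$, the expected number of real jobs completed by the guide but not by the machine is at most $6K+2\max_kH(T_k)$.
\end{lemma}
\begin{proof}
We omit the argument $t$. We claim that the machine has executed all the work in $T_k[0,\tau_k-3b^k)$. This is clear for $k=0$. If it holds for $k$, then the machine has executed $M_k[0,x_k)$, where $x_k=\tau_k-4b^k$. The tasks of $A_k$ are shorter than $b^{k+1}$. By (M1), the machine has therefore executed $T_{k+1}$ up to position
\[
v_k(x_k)-b^{k+1}\ge\tau_{k+1}-4b^k-b^{k+1}\ge\tau_{k+1}-3b^{k+1},
\]
which proves the claim.

Put $\Delta_k=h_{T_{k+1}}(v_k(x_k))$. By (M1) again, the machine has executed $A_k$ up to $u_k(x_k)-\Delta_k$, and hence $C_k$ up to $a_k-5b^k-\Delta_k$. The guide has executed $C_k$ up to $a_k$. At most $6+\Delta_k/b^k$ jobs end between these two positions. The point $v_k(x_k)$ is deterministic, so $\E[\Delta_k]\le H(T_{k+1})$. Summing over $k$ completes the proof.
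\end{proof}

The dummies ensure that this lag costs nothing while the guide is idle.

\begin{lemma}\label{lem:idle}
If the guide is idle at time $t$, then the machine has completed all jobs sent to it so far.
\end{lemma}
\begin{proof}
Say that a tape has \emph{margin $d$ at $x$} if it is blank on $[x-d,x)$ and all of its work released by time $t$ lies before $x-d$. We show by downward induction that $T_k$ has margin $b^k$ at $\tau_k=\tau_k(t)$. This is trivial for $k=K$, and the case $k=0$ proves the lemma.

Since the guide is idle, class $k$ either has received no job or has just been closed by a dummy at position $a_k=a_k(t)$. So $C_k$ has margin $3b^k$ at $a_k$, and $A_k$ has margin $2b^k$ there. By induction, $T_{k+1}$ has margin $b^{k+1}\ge2b^k$ at $\tau_{k+1}$. For $x\in[\tau_k-2b^k,\tau_k]$, the points $u_k(x)$ and $v_k(x)$ lie in the closures of these blank intervals and are therefore cuts. By (M1), $M_k[0,x)$ consists of exactly $A_k[0,u_k(x))$ and $T_{k+1}[0,v_k(x))$. Hence $M_k$ has margin $2b^k$ at $\tau_k$, and $T_k$ has margin $b^k$.
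\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{thm:upper}
For every $N\ge1$, every $b\ge2$ and every instance with workloads in $[1,\alpha]$,
\[
\E[F^{\RS_b}]\le\Big(2b+\big(52+16b\cdot\one(N>1)\big)K+2304\,b^2\beta_*\Big)F^* .
\]
In particular, $\RS_2$ is $O(\log\alpha+\beta_*)$-competitive.
\end{theorem}
\begin{proof}
Let $\bar H$ be the maximum of $H(T_k)$ over all levels and machines. By Lemma~\ref{lem:idle}, a machine has alive jobs only when its guide is busy. At such a time $t$, Lemmas~\ref{lem:guide} and~\ref{lem:lag} bound their expected number by
\[
\frac{2b\,n^*(t)}N+\big(13+4b\cdot\one(N>1)\big)K+2\bar H .
\]
Integrate over time and sum over the machines. The busy times of the guides are deterministic, and their total length is at most $4\sum_jp_j\le4F^*$. Hence
\begin{equation}\label{eq:master}
\E[F^{\RS_b}]\le\Big(2b+\big(52+16b\cdot\one(N>1)\big)K+8\bar H\Big)F^* .
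\end{equation}
The theorem follows from Proposition~\ref{prop:H}.
\end{proof}

\subsection{Competitive ratio lower bound}

Deleting jobs or adding unit jobs does not increase $\beta$, $\beta_*$ or $\beta_1$. All families of instances considered below are therefore closed under these two operations.

Fix an algorithm. Let $W_j(t)$ be the remaining workload of job $j$ at time $t$. If a task of $j$ was started before $t$ and is unfinished at $t$, we say that it is \emph{in progress} and let $h_j(t)$ be its remaining length. Otherwise $h_j(t)=0$. Define
\[
Z(t)=\sum_{j:\,r_j<t}\max\big\{h_j(t),\ \min\{1,W_j(t)\}\big\}.
\]

\begin{lemma}\label{lem:flood}
Let the algorithm be $c$-competitive, and fix an instance and a time $t$. Suppose that some feasible schedule of the jobs released before $t$ has at most $m$ unfinished jobs and no task in progress at time $t$. Then $\E[Z(t)]\le c(N+m)$.
\end{lemma}
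\begin{proof}
Delete the jobs released at or after $t$, and release $N$ unit jobs at each of the times $t,t+1,\dots,t+R-1$. This does not affect $Z(t)$. The offline schedule can serve the new jobs on arrival, at a total cost of at most $(N+m)R$ plus a term independent of $R$.

Let $\alpha\le s<R$, and let $y_j$ be the service that the algorithm gives to an old job $j$ during $[t,t+s]$. At least $Ns$ new jobs have arrived by time $t+s$, so at least $\sum_jy_j$ of them are alive. We have $y_j\ge h_j(t)$, and either $j$ is still alive or $y_j=W_j(t)$. Hence at least $Z(t)$ jobs are alive at time $t+s$. The expected cost is at least $(R-\alpha)\E[Z(t)]$. Let $R\to\infty$.
\end{proof}

A deterministic algorithm on few machines pays for the longest task, however small a share of its job that task is.

\begin{proposition}\label{prop:det}
Let $1\le\lambda\le\sqrt\alpha$. On instances with $\beta\le\lambda$ and $\beta_*\le1$, every deterministic algorithm has competitive ratio at least $\lambda/(N+1)$.
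\end{proposition}
\begin{proof}
Release one job of workload $\lambda^2$, made of one task of length $\lambda$ and preemptive work. Then $\beta_*=1$. If the algorithm starts the task at time $s$, apply Lemma~\ref{lem:flood} at time $s+\varepsilon$ with $m=1$, and let $\varepsilon\to0$.
\end{proof}

A randomized algorithm pays at least for the mean size-biased task length, whatever the job looks like and however many machines there are.

\begin{proposition}\label{prop:mean}
Fix any job $J$. On instances made of copies of $J$ and unit jobs, every randomized algorithm has competitive ratio at least $\E[X_J]/4$.
\end{proposition}
\begin{proof}
Let $c$ be the ratio and $p$ the workload of $J$. Release $N$ copies at each of the times $0,p,\dots,(R-1)p$. For any $t$, an offline schedule can finish all batches but the latest by time $t$ and leave the latest untouched. So $\E[\sum_jh_j(t)]\le2cN$ by Lemma~\ref{lem:flood}. At time $Rp$ we may take $m=0$, which gives $\E[\sum_jW_j(Rp)]\le pcN$.

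Over the whole life of a copy $j$, the integral of $h_j$ is $\sum_{e\in J}\ell_e^2/2=p\,\E[X_J]/2$. The part after time $Rp$ is at most $p\,W_j(Rp)$. Integrating over $[0,Rp]$ therefore gives
\[
2cN\cdot Rp\ \ge\ NR\cdot p\,\E[X_J]/2-p^2cN .
\]
Let $R\to\infty$.
\end{proof}

\begin{theorem}\label{thm:multi}
For all $N\ge2$ and $1\le\gamma\le\alpha$, we have $\CR_N(\alpha,\gamma)=\Theta(\log\alpha+\gamma)$, and $\RS_2$ attains this order.
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:upper} with Fact~\ref{fact:LR} and with Proposition~\ref{prop:mean}, applied to a job that is a single task of length $\gamma$.
\end{proof}

\section{Optimality of Random Shift on a Single Machine}\label{sec:single}

Fact~\ref{fact:LR} does not apply to one machine, so one might expect the ratio $O(1+\beta_*)$ there. This is false. To hide the long tasks at the end of a job, an algorithm has to fall behind on that job. The adversary can force this to happen at many scales at once.

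\begin{theorem}\label{thm:single}
For $1\le\gamma\le\alpha$,
\[
\CR_1(\alpha,\gamma)=\Theta\Big(\gamma+\frac{\log\alpha}{\log(2+\gamma^{-1}\log\alpha)}\Big).
\]
This order is attained by $\RS_b$ with $b=\max\{2,(\gamma^{-1}\log\alpha)^{1/4}\}$.
\end{theorem}
\begin{proof}
Put $x=\gamma^{-1}\log\alpha$.

\emph{Upper bound.} Theorem~\ref{thm:upper} gives the ratio $O(\log_b\alpha+b^2\gamma)$. We have $\log b=\Theta(\log(2+x))$ and $b^2=O(1+\sqrt x)=O(1+x/\log(2+x))$. This gives the claimed order.

\emph{Lower bound.} Let an algorithm be $c$-competitive. Then $c\ge1$, and $c\ge\gamma/4$ by Proposition~\ref{prop:mean}. Put
\[
\lambda=16c,\qquad d=\lceil\lambda/\gamma\rceil,\qquad P=\lfloor2c\rfloor,\qquad p_i=\lambda d\,(8d)^i\quad(0\le i\le P).
\]
Suppose that $p_P\le\alpha$. Job $i$ has workload $p_i$. It consists of preemptive work followed by $(8d)^i$ tasks of length $\lambda$, whose total length is $y_i=p_i/d$. Thus $\beta_*=\lambda/d\le\gamma$. Release the jobs in the order $P,P-1,\dots,0$, with job $i-1$ released at time $t_i=r_i+p_i$.

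For any $t$, an offline schedule can finish all jobs but the latest by time $t$ and leave the latest untouched. So $\E[Z(t)]\le2c$ for all $t$. Let $Y_i$ be the service that the tasks of job $i$ receive by time $t_i$. The preemptive work comes first, so this service takes place in $[t_i-y_i,t_i]$. A task that receives service $y$ contributes at least $\lambda y/2$ to the integral of $Z$. Hence
\[
\lambda\,\E[Y_i]/2\le2c\,y_i,\qquad\text{that is,}\qquad\E[Y_i]\le y_i/4 .
\]
By Markov's inequality, $W_i(t_i)\ge y_i/2$ with probability at least $1/2$.

At time $t_0=r_0+p_0$ we have $t_0-t_i=\sum_{l<i}p_l\le y_i/4$. So with probability at least $1/2$, $W_i(t_0)\ge y_i/4\ge1$. It follows that $\E[Z(t_0)]\ge(P+1)/2>c$. But an offline schedule can finish every job by time $t_0$, which contradicts Lemma~\ref{lem:flood} with $m=0$.

Therefore $\alpha<p_P\le\lambda(8d)^{2c+1}$, which gives $\log\alpha=O\big(c\log(2+c/\gamma)\big)$. If $c/\gamma\ge x$, then $c\ge\log\alpha$. Otherwise $c=\Omega\big(\log\alpha/\log(2+x)\big)$. Together with $c\ge\gamma/4$, this proves the theorem.
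\end{proof}

\section{Extension to Jobs with Only a Bounded Mean}\label{sec:mean}

The parameter $\beta_*$ can be much larger than $\beta_1$ when different jobs have their long tasks at different scales. We now assume a bound on $\beta_1$ only.

\subsection{Upper bound}

A job of workload $p$ has no task longer than $\sqrt{\beta_1p}$. One shift therefore smooths the tasks of many classes at once, and the classes can be handled in $O(\log\log\alpha)$ groups.

\begin{proposition}\label{prop:H1}
Let $b=2$, $\sigma=\max\{1,\beta_1\}$ and $G=\lceil\log K\rceil$. Then $H(T_k)\le288\,\sigma G$ for every $k$.
\end{proposition}
\begin{proof}
We apply Lemma~\ref{lem:boot} with $\Gamma=16\sigma G$. Let $k$ be a regular level and put $\delta=\lceil\log\sigma\rceil+1$. Since $2^k\ge128\sigma$, we have $k\ge\delta+1$. Define $m_0=k$ and $m_{i+1}=2m_i-\delta$. Then $m_i-\delta=2^i(k-\delta)\ge2^i$. The $G$ groups $[m_i,m_{i+1})$, $0\le i<G$, thus contain every class that occurs on $T_k$.

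Fix a group. Let $w$ equal $\ell^2$ on the tasks of its classes, and $0$ on all other tasks. A task of class $l<m_{i+1}$ satisfies
\[
\ell_e^2\le\sigma2^{l+1}\le2^{l+\delta}\le2^{2m_i},
\]
so $w$ vanishes on tasks longer than $2^{m_i}$. Lemma~\ref{lem:class} and the regularity of $k$ give $D_{m_i}(w)\le8\sigma$. By parts (c) and (b) of Lemma~\ref{lem:merge},
\[
\cov_{w/\ell}(T_k)\le\cov_{w/\ell}(T_{m_i})\le16\sigma .
\]
Summing over the groups gives $H(T_k)\le\Gamma$.
\end{proof}

\subsection{Lower bound}

With enough machines, the adversary can make each scale contribute separately. It runs all later phases within the duration of one task of the current phase, so that the expected blocking from all phases is present at the same moment.

\begin{proposition}\label{prop:loglog}
Let $\gamma$ and $P\le N$ be positive integers with $(144P^2\gamma)^{2^{P+1}}\le\alpha$. On instances with $\beta_1\le\gamma$, every randomized algorithm has competitive ratio at least $P\gamma/192$.
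\end{proposition}
\begin{proof}
Let the ratio be $c$. We may assume that $c\le P\gamma$. Put
\[
g=\lceil N/P\rceil,\quad R=6P^2\gamma,\quad Q=24R,\quad z_P=24P^2,\quad z_i=Qz_{i+1}^2\ \ (1\le i<P),
\]
and let $\ell_i=\gamma z_i$ and $p_i=\gamma z_i^2$. A \emph{type-$i$ job} has workload $p_i$ and consists of one task of length $\ell_i$ and preemptive work. Its mean size-biased task length is $\ell_i^2/p_i=\gamma$. Since $Qz_i=(Qz_{i+1})^2$ and $z_P\le Q$, we have $p_1\le(Qz_1)^2\le Q^{2^{P+1}}\le\alpha$. We will use
\begin{equation}\label{eq:consts}
N\le gP\le2N,\qquad gR\ge6cN,\qquad g\ell_i\ge24cN,\qquad \ell_i=24Rp_{i+1}.
\end{equation}

\emph{Rounds.} A type-$i$ round begins with the release of $g$ type-$i$ jobs. It consists of a \emph{rush} of length $p_i$, in which $N$ unit jobs are released at the start of each time unit, followed by a \emph{lull} of length $2p_i/P$ without releases. Both lengths are integers.

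An offline schedule has two options in a round. It can run the type-$i$ jobs during the rush and clear the $gp_i$ delayed unit jobs in the lull, which finishes all jobs of the round. Or it can leave the type-$i$ jobs untouched and finish all unit jobs by the end of the rush.

The instance has phases $1,\dots,P$. Phase $i$ is a sequence of type-$i$ rounds that is cut off at a time $t_i$ in a lull, and the next phase begins at $t_i$. The offline schedule can take the second option in the latest round of each phase, and the first option in all other rounds. It then leaves at most $gP\le2N$ jobs unfinished. By Lemma~\ref{lem:flood},
\begin{equation}\label{eq:Z}
\E[Z(t)]\le3cN\quad\text{at every time $t$ in a lull, including its endpoints.}
\end{equation}

\emph{Choice of $t_i$.} Suppose that the earlier phases are fixed, and consider the continuation by $R$ complete type-$i$ rounds. Let $Y_i(t)$ be the number of type-$i$ tasks in progress at time $t$ whose remaining length is at least $\ell_i/2$.

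By \eqref{eq:Z}, at the end of the last round the expected number of type-$i$ jobs with remaining workload at least $1$ is at most $3cN\le gR/2$. Every other type-$i$ job has run at least half of its task. So the integral of $\E[Y_i]$ over the $R$ rounds is at least $gR\ell_i/4$.

The unit jobs of a rush need the whole capacity of that rush. The service given to type-$i$ jobs during a rush is thus at most the remaining workload of unit jobs at its end, which is at most $Z$ at that time. By \eqref{eq:Z}, each rush contributes at most $3cN\le g\ell_i/8$ to the integral.

The lulls therefore contribute at least $gR\ell_i/8$, and their total length is $2Rp_i/P$. Hence there is a deterministic time $t_i$ in a lull with
\[
\E[Y_i(t_i)]\ge\frac{gP\ell_i}{16p_i}\ge\frac{N\ell_i}{16p_i}.
\]
We cut phase $i$ off at this time. Releases at or after $t_i$ do not affect $Y_i(t_i)$.

\emph{Adding the phases.} Phase $l$ lasts at most $3Rp_l$. So for $i<P$, \eqref{eq:consts} gives $t_P-t_i\le6Rp_{i+1}=\ell_i/4$. For every $i\le P$, each task counted by $Y_i(t_i)$ thus has remaining length at least $\ell_i/4$ at time $t_P$. Consequently
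\[
3cN\ \ge\ \E[Z(t_P)]\ \ge\ \sum_{i=1}^P\frac{N\ell_i^2}{64p_i}\ =\ \frac{PN\gamma}{64}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mean}
For every $N$, the algorithm $\RS_2$ is $O(\log\alpha+\beta_1\log\log\alpha)$-competitive. Conversely, let $1\le\gamma\le2^{\sqrt{\log\alpha}}$. On instances with $\beta_1\le\gamma$, every randomized algorithm has ratio $\Omega(\gamma\min\{N,\log\log\alpha\})$. If in addition $N\ge\max\{2,\log\log\alpha\}$, the optimal ratio on these instances is $\Theta(\log\alpha+\gamma\log\log\alpha)$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:master} and Proposition~\ref{prop:H1}. For the lower bound, apply Proposition~\ref{prop:loglog} with $\lfloor\gamma\rfloor$ and $P=\min\{N,\lfloor\frac14\log\log\alpha\rfloor\}$. Its hypothesis holds once $\alpha$ exceeds an absolute constant, because $2^{P+1}\log(144P^2\gamma)=O\big((\log\alpha)^{3/4}\big)$. For smaller $\alpha$, Proposition~\ref{prop:mean} suffices. The last claim then follows with Fact~\ref{fact:LR}.
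\end{proof}

\subsection{Discussions}

The upper bounds allow any precedence constraints among the tasks of a job, as long as the job uses one machine at a time. The algorithm can fix any feasible order, and the benchmark $F^*$ does not depend on it. The lower bound of Theorem~\ref{thm:single} does use a prescribed order.

We have not optimized the constants. When $\beta_*$ is comparable to $\beta$, the bound of \cite{Li24} has much smaller constants than ours. Also, $\RS_b$ sometimes idles a machine while jobs are waiting, which $\mathsf{NP}$-$\mathsf{SRPT}$ never does.

\section{Conclusion}\label{sec:con}

For sequential multitask jobs and an oblivious adversary, a randomized scheduler does not have to pay for the longest non-preemptive task. The size-biased parameter $\beta_*$ takes its place, and we have determined the order of the optimal ratio in terms of $\alpha$ and a bound $\gamma\ge1$ on $\beta_*$, for every number of machines. A bound on the mean alone costs an extra factor of at most $O(\log\log\alpha)$, and with enough machines this factor is needed. Two questions remain open. When $N$ is much smaller than $\log\log\alpha$, the bounds of Theorem~\ref{thm:mean} do not match. When $N$ is large, Proposition~\ref{prop:det} is weak, and we do not know how close a deterministic algorithm can come to Theorem~\ref{thm:multi}.

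\end{document}
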